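\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{prob}[thm]{Problem}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\tK}{\widetilde{K}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{A short proof of threshold optimality for constrained optimal stopping under a regime-switching model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arai and Takenaka studied the optimal stopping of a two-regime geometric Brownian motion with a call-type payoff, when stopping is permitted only at the jumps of an independent Poisson process and only in one of the regimes. We give a short, self-contained proof of their main theorem under their standing assumptions, chiefly that the discount rate is positive and exceeds both drifts. The theorem says that a threshold rule is optimal and that the value functions are given by the solution of a variational inequality. Lagrange's interpolation formula solves all the pasting conditions at once and expresses the threshold as a product. The signs of the Lagrange weights give the two inequalities that were assumed in the original preprint. One martingale then completes the verification.
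\end{abstract}

\section{Introduction}
A basic question in the theory of real options \cite{MS86} is when to exercise an irreversible investment opportunity. Given a cash flow process $X$, a payoff function $\pi$ and a discount rate $r>0$, one seeks
\[
\sup_{\tau\in\calT}\bbE\left[e^{-r\tau}\pi(X_\tau)\right]
\]
over a class $\calT$ of admissible stopping times, and asks whether it is best to stop at the first admissible time at which $X$ is above some level $x^*$. Arai and Takenaka \cite{AT22} posed this question for a geometric Brownian motion whose coefficients switch between two regimes, $0$ and $1$. In their model the investor can act only when a Poisson clock rings during regime $1$, the payoff is $\pi(x)=\alpha(x-K)^+-I$, and $r$ exceeds both drifts. Their main result, \cite[Theorem 4.2]{AT22}, identifies the value functions with the explicit solution of a free boundary problem and shows that a threshold rule is optimal. The purpose of this paper is to give a simpler proof of that result.

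We first recall the earlier work. Stopping at Poisson times goes back to Dupuis and Wang \cite{DW02}, and the regime constraint was studied by Nishihara \cite{N20}. Explicit solutions of two-regime stopping problems in terms of the roots of a quartic appear in Guo \cite{G01}. The proof in \cite{AT22} has two parts. In the first, the pasting conditions are solved by elimination, with the help of eight auxiliary constants. Two inequalities between the solution and the payoff are tested numerically and become hypotheses of the theorem. In the second part, a Bellman equation is derived by splitting the path into regime cycles. The problem is then moved to discrete time as in \cite{DW02}, and an $L^p$ estimate supplies uniform integrability. The abstract of the journal version \cite{AT24} states the result without the extra hypotheses, so we claim no priority for removing them. We have not had access to the body of \cite{AT24}; our comparisons and numbering refer to \cite{AT22}.

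General theories of Poisson stopping are also available. Liang \cite{L15} and Liang et al.\ \cite{LWWX24} characterize the value by penalized backward stochastic differential equations. Lange and Ralph \cite{LR26} characterize it, for Hunt processes, as the fixed point of a resolvent operator, using monotone iteration and policy improvement. Such results offer other routes to the second part, but they leave the free boundary problem to be solved. We use none of them.

Our proof rests on three observations.
\begin{enumerate}
\item After one unknown function is eliminated, the pasting conditions say that a sum of six powers of $x$ vanishes to fifth order at $x^*$. Its coefficients are therefore proportional to the Lagrange weights of the six exponents. This gives the solution and the threshold with no further elimination.
\item Lagrange weights alternate in sign. It follows that the candidate value in regime $1$ is convex with slope less than $\alpha$, so it crosses the payoff exactly once.
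\item The discounted candidate value, plus the accumulated gains from all stopping opportunities so far, is a martingale. It dominates the discounted payoff at every admissible time and equals it at the threshold time. Hence no decomposition into cycles, passage to discrete time or uniform integrability argument is needed.
\end{enumerate}
Several ingredients are borrowed. The free boundary problem is that of \cite{AT22}, and the roots are located as in \cite{G01,AT22}. Threshold formulas of product type are familiar from the Wiener--Hopf approach to perpetual options \cite{M02}. Convexity is a standard way to obtain a single crossing; see \cite{H21} for convexity in Poisson stopping problems. The penalized form of the equation comes from \cite{DW02,L15}, and pathwise domination of the payoff by a martingale is the idea behind the duality of Rogers \cite{R02}. What we add is the solution by Lagrange weights, with the resulting signs, and the direct verification for this model.

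Section 2 sets up the problem. Section 3 solves the variational inequality, and Section 4 proves the main theorem and compares it with a numerical example of \cite{AT22}. Section 5 concludes.

\section{Preliminaries and problem formulation}
Let $\theta$, $W$ and $J$ be independent processes, where $\theta$ is a right-continuous Markov chain on $\{0,1\}$ that leaves state $i$ at rate $\lambda_i>0$, $W$ is a standard Brownian motion, and $J$ is a Poisson process with intensity $\eta>0$ and jump times $T_1<T_2<\cdots$. We use the usual augmentation of the filtration that they generate. The cash flow process solves
\[
dX_t=X_t(\mu_{\theta_t}dt+\sigma_{\theta_t}dW_t),
\]
where $\mu_i\in\bbR$ and $\sigma_i>0$. We write $\bbE^{i,x}$ for the expectation when $\theta_0=i$ and $X_0=x>0$. The payoff is
\[
\pi(x):=\alpha(x-K)^+-I,\qquad \alpha>0,\quad K,I\geq0.
\]
As in \cite{AT22}, the standing assumptions are
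\begin{equation}\label{standing}
r>0,\qquad \delta:=r-\mu_0\vee\mu_1>0,\qquad \tK:=K+I/\alpha>0.
\end{equation}
Given $\theta$, the variable $X_t$ is lognormal, and its first two moments yield
\begin{equation}\label{moments}
\bbE^{i,x}\left[e^{-rt}X_t\right]\leq xe^{-\delta t},\qquad
\bbE^{i,x}\left[X_t^2\right]\leq x^2\exp\Big\{t\max_{j=0,1}(2\mu_j+\sigma_j^2)\Big\}.
\end{equation}

Let $\calT$ be the set of $[0,\infty]$-valued stopping times $\tau$ such that, on $\{\tau<\infty\}$, we have $\tau\in\{T_1,T_2,\dots\}$ and $\theta_\tau=1$. Discounted quantities such as $e^{-r\tau}\pi(X_\tau)$ are taken to be $0$ on $\{\tau=\infty\}$. The value functions are
\begin{equation}\label{value}
v_i(x):=\sup_{\tau\in\calT}\bbE^{i,x}\left[e^{-r\tau}\pi(X_\tau)\right],\qquad i=0,1.
\end{equation}
The expectations are well defined because $\pi\geq-I$. In \cite{AT22}, $v_0$ is defined instead by
\begin{equation}\label{value0}
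v_0(x)=\bbE^{0,x}\left[e^{-r\xi_0}v_1(X_{\xi_0})\right],\qquad \xi_0:=\inf\{t>0\mid\theta_t=1\}.
\end{equation}
We shall prove that the two definitions agree.

\section{Variational inequality}
Write $\calA_if(x):=\mu_ixf'(x)+\frac12\sigma_i^2x^2f''(x)$. We consider the following free boundary problem.

\begin{prob}\label{prob}
Find $V_0,V_1\in C^2(0,\infty)$ and $x^*\geq\tK$ such that
\begin{align}
&V_0(0+)=V_1(0+)=0,\qquad V_1(x)=O(x)\ \text{ as }x\to\infty,\label{ends}\\
&(\calA_0-r)V_0+\lambda_0(V_1-V_0)=0\quad\text{on }(0,\infty),\label{ode0}\\
&(\calA_1-r)V_1+\lambda_1(V_0-V_1)=0\quad\text{on }(0,x^*),\label{odeL}\\
&(\calA_1-r)V_1+\lambda_1(V_0-V_1)+\eta(\pi-V_1)=0\quad\text{on }(x^*,\infty),\label{odeU}\\
&V_1(x^*)=\pi(x^*).\label{match}
\end{align}
\end{prob}

\noindent
The variational inequality of \cite{AT22} requires in addition that $V_0,V_1\geq0$ and
\begin{equation}\label{cross}
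V_1>\pi\ \text{ on }(0,x^*),\qquad V_1<\pi\ \text{ on }(x^*,\infty).
\end{equation}
The inequalities \eqref{cross} are the hypotheses of \cite[Theorem 4.2]{AT22}.

Two preparations are needed. The first concerns the characteristic roots. Put
\[
G_i(\beta):=\tfrac12\sigma_i^2\beta(\beta-1)+\mu_i\beta-r-\lambda_i,\qquad H:=-G_0/\lambda_0,
\]
\[
F^L:=G_0G_1-\lambda_0\lambda_1,\qquad F^U:=G_0(G_1-\eta)-\lambda_0\lambda_1=F^L+\lambda_0\eta H.
\]
By \eqref{standing}, $G_i<-\lambda_i$ at $0$ and at $1$. Hence $F^L$ and $F^U$ are positive at these points, and $G_0$ has roots $\zeta^-<0$ and $\zeta^+>1$. Both quartics equal $-\lambda_0\lambda_1$ at $\zeta^\pm$ and tend to $+\infty$ at $\pm\infty$. So each has exactly one root in each of the intervals $(-\infty,\zeta^-)$, $(\zeta^-,0)$, $(1,\zeta^+)$ and $(\zeta^+,\infty)$. Let $\beta_1,\beta_2$ be the negative roots of $F^U$ and $\beta_5,\beta_6$ the positive roots of $F^L$. Adjoining $0$ and $1$, we have six exponents with
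\begin{equation}\label{order}
\beta_1<\zeta^-<\beta_2<\beta_3:=0<\beta_4:=1<\beta_5<\zeta^+<\beta_6.
\end{equation}

The second preparation concerns the Lagrange weights
\[
w_j:=\prod_{k\neq j}\frac1{\beta_k-\beta_j},\qquad j=1,\dots,6.
\]
The sign of $w_j$ is $(-1)^{j-1}$. For $0\leq n\leq4$, compare the coefficients of $z^5$ in the interpolation formula $z^n=\sum_j\beta_j^n\prod_{k\neq j}\frac{\beta_k-z}{\beta_k-\beta_j}$, where $0^0=1$. This gives
\begin{equation}\label{lagrange}
\sum_{j=1}^6w_j\beta_j^n=0,\qquad n=0,\dots,4.
\end{equation}
The Vandermonde matrix of this linear system has rank $5$, so every solution of the system is a multiple of $(w_j)$.

\begin{prop}\label{prop}
Assume \eqref{standing}, and put $c_j:=\dfrac{\lambda_0\eta\alpha\tK}{F^U(0)}\,\dfrac{w_j}{w_3}$. Problem \ref{prob} has exactly one solution, namely
\begin{equation}\label{threshold}
x^*=\tK\,\frac{F^U(1)}{F^U(0)}\prod_{j\in\{1,2,5,6\}}\frac{\beta_j}{\beta_j-1}
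\end{equation}
and, for $i=0,1$,
\begin{equation}\label{solution}
V_i(x)=\begin{cases}
\displaystyle\phantom{-}\sum_{j=5}^6c_jH(\beta_j)^i\left(\frac{x}{x^*}\right)^{\beta_j},&0<x\leq x^*,\\[4mm]
\displaystyle-\sum_{j=1}^4c_jH(\beta_j)^i\left(\frac{x}{x^*}\right)^{\beta_j},&x>x^*.
\end{cases}
\end{equation}
Moreover, $V_1$ is positive, $\lim_{x\to\infty}V_1(x)/\pi(x)\in(0,1)$, and \eqref{cross} holds.
\end{prop}

\begin{proof}
Let $\ell(x):=\alpha(x-\tK)$, so that $\pi=\ell\vee(-I)$ and $\pi=\ell$ on $[\tK,\infty)$. Let $D:=x\frac{d}{dx}$. Then $\calA_i-r-\lambda_i=G_i(D)$, and $P(D)x^\beta=P(\beta)x^\beta$ for every polynomial $P$. Equation \eqref{ode0} says that $V_1=H(D)V_0$. After this substitution, \eqref{odeL} and \eqref{odeU}, the latter with $\ell$ in place of $\pi$, become
\begin{equation}\label{scalar}
F^L(D)V_0=0\ \text{ on }(0,x^*),\qquad F^U(D)V_0=\lambda_0\eta\ell\ \text{ on }(x^*,\infty).
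\end{equation}
The second equation has the affine solution
\[
p(x):=\lambda_0\eta\alpha\left(\frac{x}{F^U(1)}-\frac{\tK}{F^U(0)}\right).
\]

\noindent\textbf{Step 1: The equations.}
Define $x^*>0$ and $V_i$ by \eqref{threshold} and \eqref{solution}. Since $w_4/w_3=-\prod_{j\in\{1,2,5,6\}}\beta_j/(\beta_j-1)$, we have $c_4=-\lambda_0\eta\alpha x^*/F^U(1)$, and therefore
\begin{equation}\label{affine}
-c_3-c_4\,x/x^*=p(x).
\end{equation}
Thus $V_0$ satisfies \eqref{scalar}. By \eqref{lagrange},
\begin{equation}\label{jump}
D^nV_0(x^*-)-D^nV_0(x^*+)=\sum_{j=1}^6c_j\beta_j^n=0,\qquad n=0,\dots,4.
\end{equation}
Hence $V_0$ is $C^4$ and $V_1=H(D)V_0$ is $C^2$. The left-hand side of \eqref{odeL} is then continuous on $(0,\infty)$. It vanishes below $x^*$ and equals $\eta(V_1-\ell)$ above $x^*$, so $V_1(x^*)=\ell(x^*)$. Condition \eqref{ends} is clear from \eqref{order}.

\smallskip
\noindent\textbf{Step 2: The inequalities.}
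The sign of $c_j$ is $(-1)^{j-1}$. By \eqref{order}, $H$ is negative at $\beta_1,\beta_6$ and positive at $\beta_2,\beta_5$. So the coefficients
\[
-c_1H(\beta_1),\qquad -c_2H(\beta_2),\qquad c_5H(\beta_5),\qquad c_6H(\beta_6)
\]
of the four non-affine terms of $V_1$ are all positive. The corresponding powers are strictly convex, so $V_1'$ is strictly increasing. It runs from $V_1'(0+)=0$ to
\[
\lim_{x\to\infty}V_1'(x)=\frac{\lambda_0\eta\alpha H(1)}{F^U(1)}=\alpha\left(1-\frac{F^L(1)}{F^U(1)}\right)<\alpha.
\]
Consequently $V_1>0$, the limit of $V_1/\pi$ lies in $(0,1)$, and $V_1-\ell$ is strictly decreasing with its zero at $x^*$. From $\ell(x^*)=V_1(x^*)>0$ we get $x^*>\tK$. Thus $\pi=\ell$ on $[x^*,\infty)$, and the triple solves Problem \ref{prob}. Finally, $V_1<\ell=\pi$ above $x^*$, and $V_1>\ell\vee0\geq\pi$ below $x^*$. This is \eqref{cross}.

\smallskip
\noindent\textbf{Step 3: Uniqueness.}
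Let $(\hat V_0,\hat V_1,\hat x)$ be any solution. Since $\hat V_1$ is $C^2$, equation \eqref{ode0} shows that $\hat V_0$ is $C^4$. It satisfies the Euler equations \eqref{scalar} with $\hat x$ in place of $x^*$. Below $\hat x$, it is a combination of the powers $x^\beta$ with $F^L(\beta)=0$, and $\hat V_0(0+)=0$ excludes the negative roots. Above $\hat x$, the function $\hat V_0-p$ is a combination of the powers $x^\beta$ with $F^U(\beta)=0$. As $H$ does not vanish at these roots, the bound $H(D)\hat V_0=\hat V_1=O(x)$ excludes the two roots larger than $1$.

So $\hat V_0$ has the form \eqref{solution} with $\hat x$ and some coefficients $\hat c_j$, where $-\hat c_3-\hat c_4x/\hat x=p(x)$. By the $C^4$ property, $(\hat c_j)$ solves the linear system in \eqref{jump} and is a multiple of $(w_j)$. Comparison with \eqref{affine} gives $\hat c_3=c_3$, hence $\hat c_j=c_j$ for all $j$, and then $\hat x=x^*$.
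\end{proof}

\begin{rem}
Every solution of Problem 3.1 or Problem 3.2 of \cite{AT22} solves our Problem \ref{prob}. By Step 3, the functions and the threshold in \cite[Theorem 4.2]{AT22} are therefore those given by \eqref{threshold} and \eqref{solution}. This identification is the only use of Step 3. The nonnegativity of $V_0$, which those two problems also require, follows from Theorem \ref{main} below, since $v_0\geq0$.
\end{rem}

\section{Verification}
Let $(V_0,V_1,x^*)$ be as in Proposition \ref{prop}, and let $g:=(\pi-V_1)^+$ be the gain from stopping rather than waiting. By \eqref{match} and \eqref{cross}, $g=(\pi-V_1)\one_{[x^*,\infty)}$. Thus \eqref{ode0}--\eqref{odeU} combine into
\begin{equation}\label{penalized}
(\calA_i-r)V_i+\lambda_i(V_{1-i}-V_i)+\eta\one_{\{i=1\}}g=0\quad\text{on }(0,\infty),\qquad i=0,1.
\end{equation}
The exponents in \eqref{solution} exceed $1$ below $x^*$ and are at most $1$ above $x^*$. Also $0\leq g(x)\leq\alpha x$. So there is a constant $C$ with
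\begin{equation}\label{growth}
|V_i(x)|+x|V_i'(x)|+g(x)\leq Cx,\qquad x>0,\ i=0,1.
\end{equation}
Define the nonnegative, nondecreasing process of accumulated gains
\[
R_t:=\sum_{k\geq1:\,T_k\leq t}e^{-rT_k}\theta_{T_k}\,g(X_{T_k}),\qquad t\in[0,\infty].
\]

\begin{lem}\label{lem}
If $\tau$ is a stopping time with $\theta_\tau=1$ on $\{\tau<\infty\}$, then
\[
V_i(x)=\bbE^{i,x}\left[e^{-r\tau}V_1(X_\tau)+R_\tau\right],\qquad x>0,\ i=0,1.
\]
\end{lem}

\begin{proof}
Set $M_t:=e^{-rt}V_{\theta_t}(X_t)+R_t$. The processes $W$,
\[
\widetilde\theta_t:=\theta_t-\theta_0-\int_0^t\{\lambda_0(1-\theta_s)-\lambda_1\theta_s\}\,ds
\qquad\text{and}\qquad \widetilde J_t:=J_t-\eta t
\]
are martingales, with predictable quadratic variations $t$, $\int_0^t\lambda_{\theta_s}ds$ and $\eta t$. By independence, $\theta$ and $J$ almost surely have no common jump, so $dR_t=e^{-rt}\theta_{t-}g(X_t)\,dJ_t$. Apply It\^o's formula to $V_{\theta_t}(X_t)=V_0(X_t)+\theta_t(V_1-V_0)(X_t)$. The $dt$ terms of $dM_t$ cancel by \eqref{penalized}, leaving
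\[
dM_t=e^{-rt}\left\{\sigma_{\theta_t}X_tV_{\theta_t}'(X_t)\,dW_t+(V_1-V_0)(X_t)\,d\widetilde\theta_t+\theta_{t-}g(X_t)\,d\widetilde J_t\right\}.
\]
By \eqref{growth}, each integrand is bounded by a constant multiple of $X_t$. The second bound in \eqref{moments} then shows that $M$ is a martingale. Optional sampling at the bounded time $\tau\wedge t$ gives
\[
V_i(x)=\bbE^{i,x}\left[e^{-r\tau}V_1(X_\tau)\one_{\{\tau\leq t\}}+R_{\tau\wedge t}\right]
+\bbE^{i,x}\left[e^{-rt}V_{\theta_t}(X_t)\one_{\{\tau>t\}}\right].
\]
Let $t\to\infty$. Monotone convergence applies to the first term because $V_1>0$. The second is at most $Cxe^{-\delta t}$ in absolute value, by \eqref{growth} and \eqref{moments}.
\end{proof}

We can now prove \cite[Theorem 4.2]{AT22}, with \eqref{cross} no longer a hypothesis.

\begin{thm}\label{main}
Assume \eqref{standing}, and let $x^*$, $V_0$ and $V_1$ be given by \eqref{threshold} and \eqref{solution}. Then $v_i(x)=V_i(x)$ for all $x>0$ and $i=0,1$, and the supremum in \eqref{value} is attained at
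\[
\tau^*:=\inf\{T_k\mid k\geq1,\ \theta_{T_k}=1,\ X_{T_k}\geq x^*\}\in\calT,
\]
where $\inf\emptyset=\infty$. In addition, \eqref{value0} holds.
\end{thm}

\begin{proof}
Let $\tau\in\calT$. On $\{\tau<\infty\}$, the last term of the sum $R_\tau$ is $e^{-r\tau}g(X_\tau)$, and all its other terms are nonnegative. Therefore
\begin{equation}\label{pathwise}
e^{-r\tau}V_1(X_\tau)+R_\tau\ \geq\ e^{-r\tau}(V_1+g)(X_\tau)\ \geq\ e^{-r\tau}\pi(X_\tau).
\end{equation}
On $\{\tau=\infty\}$, this just says that $R_\infty\geq0$.

For $\tau=\tau^*$, both inequalities in \eqref{pathwise} are equalities. Indeed, at each $T_k<\tau^*$ either $\theta_{T_k}=0$ or $X_{T_k}<x^*$, so the corresponding term of $R_{\tau^*}$ vanishes; and $V_1+g=\pi$ on $[x^*,\infty)$. Taking expectations and using Lemma \ref{lem}, we obtain
\[
\bbE^{i,x}\left[e^{-r\tau}\pi(X_\tau)\right]\leq V_i(x)=\bbE^{i,x}\left[e^{-r\tau^*}\pi(X_{\tau^*})\right],\qquad\tau\in\calT.
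\]
Hence $v_i=V_i$, and $\tau^*$ is optimal.

Finally, let $\theta_0=0$. Then $\theta=0$ before $\xi_0$, and almost surely $\xi_0$ is not a jump time of $J$. So $R_{\xi_0}=0$, and Lemma \ref{lem} with $\tau=\xi_0$ is \eqref{value0}.
\end{proof}

As an illustration, take the first example in \cite[Section 4]{AT22}, where $\alpha=\tK=1$, $r=0.1$, $\eta=1$, $(\mu_0,\sigma_0,\lambda_0)=(-0.1,0.2,2)$ and $(\mu_1,\sigma_1,\lambda_1)=(0.05,0.1,1)$. Here $F^U(0)=2.41$, $F^U(1)=2.51$ and
\[
(\beta_1,\beta_2,\beta_5,\beta_6)\approx(-26.1216,\ -5.2770,\ 3.5242,\ 17.1793).
\]
Formula \eqref{threshold} gives $x^*\approx1.25014$, in agreement with the value reported there. The coefficients of $x^{\beta_6}$ and $x^{\beta_1}$ in $v_1$ are approximately $3.53\times10^{-5}$ and $0.91$, positive as Step 2 requires. They appear with minus signs in \cite{AT22}. These are misprints: by equation (3.14) of that paper, they must be opposite in sign to the corresponding coefficients of $v_0$, which are negative.

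\section{Conclusions}
We have reproved the theorem of Arai and Takenaka for the two-regime model under the standing assumptions \eqref{standing} alone. The identity \eqref{lagrange} solves the free boundary problem, and the signs of the same weights give the inequalities \eqref{cross}. Optimality of the threshold \eqref{threshold} then follows from one martingale and the pathwise bound \eqref{pathwise}. The reduction to a scalar fourth-order equation uses the two-regime structure, and we make no claim about models with more regimes.

\begin{thebibliography}{99}
\bibitem{AT22} T.~Arai and M.~Takenaka, Constrained optimal stopping under a regime-switching model, arXiv:2204.07914, version of April 2022.
\bibitem{AT24} T.~Arai and M.~Takenaka, Constrained optimal stopping under a regime-switching model, \emph{J. Appl. Probab.}, published online 27 March 2024.
\bibitem{DW02} P.~Dupuis and H.~Wang, Optimal stopping with random intervention times, \emph{Adv. Appl. Probab.} 34 (2002), 141--157.
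\bibitem{G01} X.~Guo, An explicit solution to an optimal stopping problem with regime switching, \emph{J. Appl. Probab.} 38 (2001), 464--481.
\bibitem{H21} D.~Hobson, The shape of the value function under Poisson optimal stopping, \emph{Stochastic Process. Appl.} 133 (2021), 229--246.
\bibitem{LR26} R.-J.~Lange and D.~Ralph, Poisson optimal stopping and its high-intensity limit, arXiv:2612.14872, 2026.
\bibitem{L15} G.~Liang, Stochastic control representations for penalized backward stochastic differential equations, \emph{SIAM J. Control Optim.} 53 (2015), 1440--1463.
\bibitem{LWWX24} G.~Liang, W.~Wei, Z.~Wu and Z.~Xu, Recursive optimal stopping with Poisson stopping constraints, arXiv:2407.17975, 2024.
\bibitem{MS86} R.~McDonald and D.~Siegel, The value of waiting to invest, \emph{Quart. J. Econ.} 101 (1986), 707--727.
\bibitem{M02} E.~Mordecki, Optimal stopping and perpetual options for L\'evy processes, \emph{Finance Stoch.} 6 (2002), 473--493.
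\bibitem{N20} M.~Nishihara, Closed-form solution to a real option problem with regime switching, \emph{Oper. Res. Lett.} 48 (2020), 703--707.
\bibitem{R02} L.~C.~G.~Rogers, Monte Carlo valuation of American options, \emph{Math. Finance} 12 (2002), 271--286.
\end{thebibliography}

\end{document}
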